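# The Pass Complexity of Gradient Computation for Attention Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alman and Song showed that when attention has bounded entries, its gradient can be computed in almost linear time, just like its value. We ask how often the $n$ tokens must be read by an algorithm that cannot store them. In this measure, backward computation can be polynomially harder than forward computation.

Consider $P$ passes, error $\epsilon=1/\mathrm{poly}(n)$, and a bounded-entry network of sufficiently large constant depth with activation $\max\{t,0\}^s$, where $s\ge2$. Up to $n^{o(1)}$ factors and the trivial cap of $n$, the optimal memory is
$$\epsilon^{-2/(1+s+\cdots+s^{P-1})}\ \text{ for the loss},\qquad \epsilon^{-2/s^{P-1}}\ \text{ for the gradient}.$$
For ReLU, the loss needs memory $\epsilon^{-2/P}$, while the gradient needs $n^{1-o(1)}$ for every constant $P$. With a smooth activation, or none, two passes and arbitrarily small polynomial memory suffice at every constant depth. For the one-layer problem of Alman and Song, subpolynomial memory requires one, two, or polynomially many passes, with thresholds at entry size $1$ and $\sqrt{\log n}$. All lower bounds are unconditional.

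## 1 Introduction

A training step of a transformer evaluates a loss on $n$ tokens and then differentiates it. Alman and Song [AS23, AS24] studied the running time of both tasks for attention in dimension $d=O(\log n)$. If the entries of the queries and keys are at most $B=o(\sqrt{\log n})$, both take time $n^{1+o(1)}$. Their conditional lower bounds also begin at the same value of $B$ for the two tasks.

The gradient in [AS24] is only a $d\times d$ matrix, although the algorithm that computes it stores matrices with $n$ rows. This suggests a question.

> *If the tokens do not fit in memory, how many times must they be read to obtain the gradient? Is the answer the same as for the loss?*

There are two simple approaches for a network of depth $L$. The first runs the network on a random sample, using one pass and memory about $\epsilon^{-2}$ for error $\epsilon$. The second applies the polynomial method of [AS23, AS24] to one layer per pass, using $L+1$ passes and memory $n^{o(1)}$. We determine the optimal memory exponent for every constant number of passes in sufficiently deep networks. It is governed by the smoothness of the activation between attention layers.

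Our results go beyond earlier work in two ways.

- The space bounds for attention that we know of [HO25, LAK26, CFI+26] concern one pass and the forward computation of one layer. We give matching bounds for several passes, several layers, and gradients.
- Work on running time [AS24, LSS+24, GHS+25] finds essentially the same cost for forward and backward computation. We prove an unconditional polynomial separation in memory.

### 1.1 Problem Definition

We use the unmasked layer of [AS24, Definition 1.1], together with a skip connection and a feed-forward block.

**Definition 1.1 (Network and loss).** Token $i\in[n]$ consists of an input $x_i^0\in\mathbb R^d$ and a target $e_i\in\mathbb R^d$. Layer $\ell\in[L]$ has weights $Q_\ell,K_\ell,U_\ell\in\mathbb R^{d\times d}$ and $V_\ell,W_\ell\in\mathbb R^{d\times(2d+1)}$. It computes
$$a_i^\ell=\frac{\sum_j\exp(\langle Q_\ell x_i^{\ell-1},K_\ell x_j^{\ell-1}\rangle/d)\,x_j^{\ell-1}}{\sum_j\exp(\langle Q_\ell x_i^{\ell-1},K_\ell x_j^{\ell-1}\rangle/d)},$$
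$$x_i^\ell=V_\ell\bar x+U_\ell\,\sigma(W_\ell\bar x),\qquad\text{where }\bar x=(x_i^{\ell-1},a_i^\ell,1).\tag{1}$$
The activation $\sigma$ acts entrywise. With $w$ denoting the vector of all weights, the loss is
$$\mathcal L(w)=\frac1{2n}\sum_{i=1}^n\|x_i^L-e_i\|_2^2.$$

The layers of [AS24] are a special case with $\sigma=0$.

**Definition 1.2 (Order of an activation).** For an integer $s\ge1$, the activation $\sigma$ has *order $s$* if $\sigma,\sigma',\dots,\sigma^{(s-1)}$ exist, and on each interval $[-R,R]$ their absolute values and Lipschitz constants are at most $(2+R)^{O(1)}$. We also require them to be computable in time polynomial in the input length and the number of bits of accuracy.

The function $\sigma_s(t):=\max\{t,0\}^s$ has order $s$. The cases $s=1$ and $s=2$ are ReLU and squared ReLU. The zero function, tanh, GELU and SiLU have every order.

**Definition 1.3 ($\mathsf{Loss}$ and $\mathsf{Grad}$).** Fix constants $L$, $P$ and $\gamma>0$. Let $d=O(\log n)$, $1\le B=o(\sqrt{\log n})$ and $\epsilon=n^{-\gamma}$. We are promised that:

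- all entries of the weights and tokens have magnitude at most $n^{o(1)}$, and are rationals with a known common denominator of size $\mathrm{poly}(n)$;
- $\|Q_\ell x_i^{\ell-1}\|_\infty\le B$ and $\|K_\ell x_i^{\ell-1}\|_\infty\le B$ for all $i,\ell$.

A randomized algorithm knows $n$ and $w$, and makes $P$ passes over the tokens in a fixed adversarial order. With probability at least $2/3$, it must output $\mathcal L(w)$ (problem $\mathsf{Loss}$) or $\nabla\mathcal L(w)$ (problem $\mathsf{Grad}$) with entrywise error at most $\epsilon$. For $\mathsf{Grad}$ with ReLU, we also promise that every argument of $\sigma$ has magnitude at least $1/\mathrm{poly}(n)$. Memory is measured in bits.

### 1.2 Main Results

Write $\kappa_P:=1+s+\cdots+s^{P-1}$.

**Theorem 1.4 (Lower bound, informal version of Theorem 5.4).** *For depth $L\ge4P+3$, every $P$-pass algorithm needs the following memory, up to $n^{o(1)}$ factors.*

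| Activation | $\mathsf{Loss}$ | $\mathsf{Grad}$ |
|---|---|---|
| ReLU | $\min\{n,\epsilon^{-2/P}\}$ | $n$ |
| $\sigma_s$ with $s\ge2$ | $\min\{n,\epsilon^{-2/\kappa_P}\}$ | $\min\{n,\epsilon^{-2/s^{P-1}}\}$ |

*The gradient bounds hold already for the derivative with respect to one entry of one query matrix.*

**Theorem 1.5 (Upper bound, informal version of Theorem B.3).** *For every constant depth and every activation of order $s$, $\mathsf{Loss}$ can be solved with memory $n^{o(1)}\min\{n,\epsilon^{-2/\kappa_P}\}$. If $s\ge2$, then $\mathsf{Grad}$ can be solved with memory $n^{o(1)}\min\{n,\epsilon^{-2/s^{P-1}}\}$. Both algorithms make $P$ passes and take time $n^{1+o(1)}$.*

Storing the input handles the ReLU gradient, so all four entries of the table are tight. For example, take squared ReLU and $\epsilon=1/n$. With two passes, the loss needs memory $n^{2/3}$ and the gradient needs $n$. With three passes, they need $n^{2/7}$ and $n^{1/2}$.

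For a smooth activation, $s$ can be any constant. Hence **two passes and memory $n^\delta$ suffice for every $\delta>0$, at every constant depth**. This covers the multi-layer networks of [AS24].

Our last result shows when the second pass and the bound on $B$ are necessary. It concerns exactly the one-layer problem $\mathsf{AAttLGC}$ of [AS24], which we recall in Appendix C.

**Theorem 1.6 (One layer, informal version of Theorems C.1–C.3).** *Consider $\mathsf{AAttLGC}$ with $d=\Theta(\log n)$ and memory $n^{o(1)}$. One pass suffices for $B=o(1)$ and does not suffice for $B=\Omega(1)$. Two passes suffice for $B=o(\sqrt{\log n})$, while $n^{\Omega(1)}$ passes are needed for $B=\Omega(\sqrt{\log n})$.*

The algorithm behind Theorem 1.5 refines all layers at once. The tokens interact only through $n^{o(1)}$ averages. If these are known to error $\eta$, then one more pass with $S$ sampled tokens reduces the error to about $\eta^s/\sqrt S$.

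The lower bound realizes the same recurrence inside a network. A pointer stored at scale $\eta$ is sent through the kink of $\sigma_s$, which produces a signal of size $\eta^s$. This signal reads a table of size $N$ stored in the Fourier basis, and the next pointer appears at scale $\eta^s/\sqrt N$. In both arguments, differentiating the last step replaces $\eta^s$ by $\eta^{s-1}$. That is the source of the gap between the loss and the gradient.

**Roadmap.** Section 2 covers related work and Section 3 collects tools. Section 4 outlines the algorithm, whose full analysis is in the Appendix. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work

**Fine-grained complexity.** The algorithms of [AS23, AS24] use polynomial approximations of the exponential [AA22], as do ours. Liang et al. [LSS+24] extended almost linear time gradients to several layers. Gupta et al. [GHS+25] treated large entries in small dimension. The lower bounds of [AS23, AS24] assume $\mathsf{SETH}$, which recent preprints report to be false (see [Agg26] for an account). We use no hypothesis of this kind.

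**Attention in small space.** Haris and Onak [HO25] proved space lower bounds for generating tokens. Liberty, Andoni and Kleiner [LAK26] and Chen et al. [CFI+26] gave nearly tight bounds for summarizing the keys and values of one layer. These summaries do not compose within a pass, because the keys of the next unmasked layer depend on the entire input. Li et al. [LLS+24] studied the I/O cost of the backward step for algorithms that use standard matrix multiplication.

**Earlier techniques.** Correcting a sample estimate by a Taylor expansion of the full-data function is a known idea in optimization and statistics [JZ13, BDH17, JLY19]. We apply it to the joint fixed-point equation of all layers. Trading passes for precision goes back to selection algorithms [MP80].

Lemma 5.1 is a form of the pointer-chasing bound [NW93, GM09]. Li, Wang and Woodruff [LWW20] used Fourier analysis on the cube to prove $\epsilon^{-2}$ sketching lower bounds for nonsmooth ridge functions. Theirs is the closest precedent for the case $P=1$ of Theorem 1.4. In Theorem C.2 we recover distance counts by inverting a small kernel matrix, as in [ACSS20, AG24].

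## 3 Preliminary

Section 3.1 fixes notation. Section 3.2 gives the polynomial approximation, and Section 3.3 states the standard results we use.

### 3.1 Notation

The norm $\|\cdot\|$ is the largest absolute entry. Hidden constants may depend on $L,P,s,\gamma$ and $\sigma$. All $n^{o(1)}$ bounds are uniform over valid inputs, and $n$ is sufficiently large. For $\alpha\in\mathbb Z_{\ge0}^d$ we use the usual notation $|\alpha|$, $\alpha!$ and $q^\alpha$. With $\kappa_0=0$, we have
$$\kappa_p=1+s\kappa_{p-1},\qquad s^{p-1}=1+(s-1)\kappa_{p-1}.\tag{2}$$

### 3.2 Polynomial Approximation

Let $\exp_g$ be the degree-$g$ Taylor polynomial of $\exp$ at zero.

**Lemma 3.1 (cf. [AA22, AS23]).** *If $1\le R=o(\log n)$, there is $g=o(\log n)$ such that $\exp_g$ and $\exp_g'$ are both within $n^{-\omega(1)}$ of $\exp$ on $[-R,R]$. Moreover, $\binom{d+g}{g}=n^{o(1)}$ whenever $g=o(\log n)$ and $d=O(\log n)$.*

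*Proof.* Let $r=(\ln n)/R$, which tends to infinity, and let $g=\lceil\ln n/\sqrt{\ln r}\rceil$. Both errors are at most $e^R(eR/g)^g\le e^Rn^{-\sqrt{\ln r}/2}$. The second claim follows from $\binom{d+g}g\le(e(1+d/g))^g$. ∎

### 3.3 Probability and Communication

**Fact 3.2 (Hoeffding).** The average of $S$ independent variables in $[-R,R]$ deviates from its mean by more than $tR/\sqrt S$ with probability at most $2e^{-t^2/2}$.

**Fact 3.3.** Suppose Alice holds $\xi\in\{0,1\}^N$. Each of the following tasks needs $\Omega(N)$ bits of randomized communication for success probability $2/3$.

- *Index* [KNR99]: Bob holds $y\in[N]$ and must output $\xi_y$ after one message from Alice.
- *Disjointness* [KS92]: Bob holds $\xi'\in\{0,1\}^N$, and they must decide whether $\langle\xi,\xi'\rangle=0$, in any number of rounds.

## 4 Proof Sketch for the Upper Bound

Replace $\exp$ by $\exp_g$. Layer $\ell$ then sees the other tokens only through a vector $m_\ell$ of $n^{o(1)}$ moments. Given a guess $m$ for the moments of all layers, token $i$ can be run through the whole network by itself. Let $\Phi_i(m)$ list its resulting contributions to the moments and to the loss. The correct vector $m^*$ is the fixed point of $\Phi=\frac1n\sum_i\Phi_i$.

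Suppose our estimate is within $\eta$ of $m^*$. Split each $\Phi_i$ into its Taylor polynomial of degree $s-1$ at the estimate, plus a remainder. The polynomials have $n^{o(1)}$ coefficients, so one pass averages them over all tokens. The remainders at $m^*$ have size about $\eta^s$, so $S$ stored tokens estimate their average to within $\eta^s/\sqrt S$. We then solve the estimated fixed-point equation in memory. After $P$ passes, the error is about $S^{-\kappa_P/2}$.

The gradient is a polynomial in the first derivatives of $\Phi$ at $m^*$. In the last pass, the derivatives of the remainders have size about $\eta^{s-1}$. By Eq. (2), this gives error about $S^{-s^{P-1}/2}$. Appendices A and B contain the full proof.

## 5 General Lower Bound

We reduce from the following game. Let $\Omega$ be a finite set, and let $\mathrm{bit}:\Omega\to\{0,1\}$ take both values equally often. Player $0$ holds $p_0\in\Omega$, and player $j\in[P]$ holds $\pi_j:\Omega\to\Omega$. Put $p_j=\pi_j(p_{j-1})$. In each of $P$ rounds, the players write on a blackboard in the order $P,P-1,\dots,0$. The last bit written should be $\mathrm{bit}(p_P)$.

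The exact number of rounds matters for our exponents, so we include a proof of the bound.

**Lemma 5.1.** *Suppose a protocol writes $C$ bits in total, in messages of fixed lengths, and succeeds with probability $2/3$ on independent uniform inputs. Then $C\ge|\Omega|/(36P^2)-P\log_2|\Omega|$.*

*Proof.* By averaging, assume the protocol is deterministic. Let $Z_j$ consist of the transcript of the first $j$ rounds and $p_0,\dots,p_{j-1}$. Let $\delta_j$ be the expected total variation distance from uniform of the law of $p_j$ given $Z_j$. Then $\delta_0=0$.

Fixing a transcript prefix and an initial segment of the pointers restricts the inputs to a product set. The inputs therefore stay independent under such conditioning.

Fix $j<P$. Let $Z'$ consist of $Z_j$ and the messages of players $P,\dots,j+1$ in round $j+1$. We make two observations.

- Given $Z_j$, these messages depend only on the inputs of players above $j$, while $p_j$ depends only on the input of player $j$. So $p_j$ has the same law given $Z'$ as given $Z_j$.
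- Given $Z'$, the rest of $Z_{j+1}$ depends only on the inputs of players $0,\dots,j$. So $\pi_{j+1}$ has the same law given $Z_{j+1}$ as given $Z'$.

For $p\in\Omega$, let $\Delta(Z',p)\in[0,1]$ be the distance from uniform of $\pi_{j+1}(p)$ given $Z'$. Then
$$\begin{aligned}
\delta_{j+1}&=\mathbb E\,\Delta(Z',p_j)\\
&\le\delta_j+\frac1{|\Omega|}\sum_{p}\mathbb E\,\Delta(Z',p)\\
&\le\delta_j+\Big(\frac1{|\Omega|}\sum_pI(\pi_{j+1}(p);Z')\Big)^{1/2}\\
&\le\delta_j+\Big(\frac{C+P\log_2|\Omega|}{|\Omega|}\Big)^{1/2}.
\end{aligned}$$
The first step uses the second observation, and the second step uses the first. The third uses the inequalities of Pinsker and Jensen. For the last, the entries of $\pi_{j+1}$ are independent, so the mutual informations sum to at most the entropy of $Z'$.

The output is determined by $Z_P$, so it is correct with probability at most $1/2+\delta_P$. Hence $\delta_P\ge1/6$, which gives the claim. ∎

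Next we store a table so that a lookup loses only the square root of its size. Let $b\ge2$, $N=2^b$ and $M=\lceil4\sqrt{bN}\rceil$. For $u\in\{0,1\}^b$ and $z\in\{\pm1\}^b$, define
$$\nu(u,z)=\sum_{r=1}^bu_r\frac{1-z_r}2,\qquad\chi_u(z)=(-1)^{\nu(u,z)}.$$

**Lemma 5.2.** *For every $f:\{\pm1\}^b\to\{-1,0,1\}^b$, there are signs $\xi(z)$ and vectors $v(u)\in[-1,1]^b\cap\frac1M\mathbb Z^b$ such that*
$$\frac1N\sum_u\chi_u(z)v(u)=\frac{\xi(z)f(z)}M\qquad\text{for all }z.$$

*Proof.* Choose the signs independently and uniformly, and set $v(u)=\frac1M\sum_z\xi(z)f(z)\chi_u(z)$. The identity is Fourier inversion. By Fact 3.2, each of the $bN$ entries exceeds $1$ in magnitude with probability at most $2e^{-8b}$. Since $2bNe^{-8b}<1$, some choice of signs works. ∎

We also need two operations that a feed-forward block can perform exactly.

**Lemma 5.3.** *Let $\sigma=\sigma_s$. One feed-forward block with weights of magnitude $O(1)$ can compute either of the following.*

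1. *Gate: $(o,t)\mapsto ot$ for $o\in\{0,1\}$ and $|t|\le1$, using $s$ hidden units.*
2. *Wave at scale $\theta$, for a given $0<\theta\le1/b$: the map $\theta(\nu+x)\mapsto\theta^s(-1)^\nu x$ for $\nu\in\{0,\dots,b\}$ and $|x|\le1/4$, using $s(b+1)$ hidden units.*

*Both identities also hold on open neighborhoods of the stated ranges of $t$ and $x$. For $s=1$, on the stated ranges, the arguments of $\sigma$ have magnitude at least $1$ in a gate and at least $\theta/4$ in a wave.*

*Proof.* Let $h=1/(2s)$ and
$$\rho(t)=\frac1{s!\,h^{s-1}}\sum_{k=0}^{s-1}(-1)^k\binom{s-1}k\sigma_s\Big(t+\Big(\frac{s-1}2-k\Big)h\Big).$$
The centered difference of order $s-1$ of $t^s$ is $s!\,h^{s-1}t$. Hence $\rho(t)=\max\{t,0\}$ whenever $|t|\ge(s-1)h/2$, and $(s-1)h/2<1/4$.

The gate is $\rho(t+4o-2)-2o$. For the wave, put
$$\psi(t)=\rho(t+\tfrac12)-\tfrac12+2\sum_{k=1}^b(-1)^k\rho(t-k+\tfrac12).$$
At $t=\nu+x$, every argument of $\rho$ has magnitude at least $1/4$. So $\psi$ agrees there with a triangle wave, and $\psi(\nu+x)=(-1)^\nu x$. The required map is $t\mapsto\theta^s\psi(t/\theta)$. It has bounded weights because $\theta^s\sigma_s(t/\theta-c)=\sigma_s(t-\theta c)$ and $\theta b\le1$. ∎

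We now prove the lower bound.

**Theorem 5.4 (Formal version of Theorem 1.4).** *Let $\sigma=\sigma_s$ and $L\ge4P+3$, and let $0<\beta<1$ be a constant. Every $P$-pass algorithm needs $\Omega(n^\beta)$ bits of memory in each of the following cases:*

1. *for $\mathsf{Loss}$, if $\beta<2\gamma/\kappa_P$;*
2. *for $\mathsf{Grad}$, if $\beta<2\gamma/s^{P-1}$;*
3. *for $\mathsf{Grad}$, if $s=1$.*

*This holds with $d=O(\log n)$, $B=1$, and all entries of the weights and tokens of magnitude $O(1)$.*

*Proof.* Let $b=\lfloor\beta\log_2n\rfloor$. We play the game on the set $\Omega$ of pairs $[z]=\{z,-z\}$ with $z\in\{\pm1\}^b$. Using pairs makes the signs in Lemma 5.2 harmless.

**Tables.** For $1\le j<P$, let $f_j(z)$ be an element of the pair $\pi_j([z])$. Let $f_P(z)=(\mathrm{bit}(\pi_P([z])),0,\dots,0)$. Player $j\ge1$ applies Lemma 5.2 to $f_j$ and obtains $\xi_j$ and $v_j$. Player $0$ picks $z_0\in p_0$ and sets $v_0(u)=z_0$ for every $u$.

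Define $z_j=\xi_j(z_{j-1})f_j(z_{j-1})$. Then $[z_j]=p_j$ for $j<P$, and the first entry of $z_P$ is $\pm\mathrm{bit}(p_P)$.

**Tokens.** Let $c=\lfloor n/(2bN(P+1))\rfloor\ge1$. For each $r\in[b]$, $u\in\{0,1\}^b$ and $\zeta\in\{\pm1\}$, player $j$ creates $c$ copies of a token with these fields:

- the vector $u$, the sign $\zeta$, and the scalar $v=v_j(u)_r$;
- a selector $o\in\{0,1\}^{\{0,\dots,P\}\times[b]}$ whose only $1$ is at position $(j,r)$;
- a constant $1$, and work registers $t\in\mathbb R$ and $y\in\mathbb R^b$, initially zero.

Player $0$ pads the total to $n$ with tokens that are zero except for the constant. Every target is $(-1,0,\dots,0)$.

Each selector position is used by a fraction $\mu=2cN/n$ of the tokens. The mean of $\zeta$ is $0$, and the mean of $\zeta^2$ is $\tau:=\mu b(P+1)\in[1/2,1]$.

**Network.** The weights do not depend on the players' inputs. Every query matrix is zero, so attention returns the mean of the token states. Key matrices are zero unless stated otherwise. Fields that a layer does not assign are copied by the skip connection. Unused hidden units have argument $1$ and output weight $0$. Define
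$$\theta_0=\mu,\qquad\theta_j=\frac{\mu\,\theta_{j-1}^s}{4M}.$$
All these scales are at most $1/b$, and Eq. (2) gives $\theta_j=N^{-\kappa_j/2}(\log n)^{-O(1)}$.

The first layer sets $y_r\leftarrow o_{0,r}v$ by gates. The second replaces $y$ by its mean. Every token now has $y=\theta_0z_0$.

For $j=1,\dots,P$, suppose every token has $y=\theta z$, where $\theta=\theta_{j-1}$ and $z=z_{j-1}$. Stage $j$ consists of four layers.

- (a) Set $t\leftarrow\sum_ru_r(\theta-y_r)/2+\theta v/4$ by gates. Now $t=\theta(\nu(u,z)+v/4)$.
- (b) Apply the wave at scale $\theta$ to $t$. Now $t=\theta^s\chi_u(z)v/4$.
- (c) Set $y_r\leftarrow o_{j,r}t$ for every $r$ by gates.
- (d) Replace $y$ by its mean.

By Lemma 5.2, every token ends the stage with
$$y=\frac{\mu\theta^s}4\cdot\frac1N\sum_u\chi_u(z)v_j(u)=\theta_jz_j.$$

Layer $4P+3$ outputs $(y_1,0,\dots,0)$, and any further layers are identities. The construction uses $O(b)$ coordinates and $O(b)$ hidden units per layer. Its numbers have a common denominator of size $\mathrm{poly}(n)$.

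**Case 1.** We have $\mathcal L=\frac12(1+y_1)^2$ with $y_1=\pm\theta_P\,\mathrm{bit}(p_P)$. So $|\mathcal L-\frac12|$ is zero if the bit is $0$, and at least $\theta_P/2$ if it is $1$. This gap exceeds $2\epsilon$ because $\beta\kappa_P/2<\gamma$.

**Case 2.** We modify layer (a) of stage $P$. Give it the keys $(\zeta,0,\dots,0)$, and add to $t$ the $\zeta$-coordinate $a_\zeta$ of the attention output. Let $\lambda$ be the entry of its query matrix that sends $v$ to the first coordinate. For a token with scalar $v$,
$$a_\zeta=\frac{\sum_ie^{\lambda v\zeta_i/d}\zeta_i}{\sum_ie^{\lambda v\zeta_i/d}}.$$
At the actual weight $\lambda=0$, this has value $0$ and derivative $\tau v/d$. Thus the forward computation is unchanged. After layer (b), we have $\partial_\lambda t=\theta_{P-1}^{s-1}\chi_u(z_{P-1})\tau v/d$. Layers (c) and (d) and Lemma 5.2 then give
$$\frac{\partial\mathcal L}{\partial\lambda}=\pm(1+y_1)\,\frac{\mu\tau\,\theta_{P-1}^{s-1}}{dM}\,\mathrm{bit}(p_P).$$
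Here $1+y_1\ge1/2$. By Eq. (2), the gap between the two values of the bit is $N^{-s^{P-1}/2}(\log n)^{-O(1)}$, which exceeds $2\epsilon$.

**Case 3.** We return to the unmodified stages. Give layer $4P+3$ the keys $(\zeta,0,\dots,0)$, and make its first output coordinate
$$\sigma_1(y_1-\theta_P/2+a_\zeta)+\sigma_1(-y_1-\theta_P/2+a_\zeta).$$
Let $\lambda$ be the entry of its query matrix that sends the constant field to the first coordinate. Near $\lambda=0$, the output equals $\mathrm{bit}(p_P)(\theta_P/2+a_\zeta)$. So
$$\frac{\partial\mathcal L}{\partial\lambda}=\mathrm{bit}(p_P)\Big(1+\frac{\theta_P}2\Big)\frac\tau d,$$
and the gap is at least $1/(2d)>2\epsilon$. In all our ReLU networks, every argument of $\sigma_1$ has magnitude at least $\theta_P/4\ge1/\mathrm{poly}(n)$, as promised.

**Simulation.** List the tokens in the player order $P,\dots,0$. The players simulate a $P$-pass algorithm by writing its memory on the blackboard after their parts of each pass. In each case above, the output determines $\mathrm{bit}(p_P)$. The players write $P(P+1)$ memory states and one answer bit. By Lemma 5.1, a memory state has $\Omega(N)=\Omega(n^\beta)$ bits. ∎

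## 6 Conclusion

Bounded entries make both the loss and the gradient computable in almost linear time, but they do not give the two the same memory cost. For activation $\sigma_s$, we determined both exponents for every constant number of passes in sufficiently deep networks. The separation comes from the kink of the activation. For smooth activations, both exponents are zero from the second pass onward.

Our results are asymptotic, and they assume unmasked attention, logarithmic dimension and constant depth. The trade-off for growing depth remains open, as does the exact one-pass exponent of a single layer at constant $B$.

# Appendix

**Roadmap.** Appendix A writes the network as a small fixed-point equation. Appendix B solves that equation in few passes. Appendix C treats the one-layer problem of [AS24].

## A The Network as a Fixed Point

In Appendices A and B, the activation has order $s$.

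### A.1 Tame Maps

**Definition A.1.** A map between spaces of dimension $n^{o(1)}$ is *tame* if, on every cube $[-R,R]^k$ with $R=n^{o(1)}$, its partial derivatives of orders $0,\dots,s-1$ exist, are bounded by $n^{o(1)}$, and are $n^{o(1)}$-Lipschitz.

Averages of uniformly tame maps are tame. By the chain and product rules, so are products and compositions of a constant number of tame maps. In particular, Eq. (1) is tame jointly in the state, the attention output and the weights.

Let $\mathcal T f$ be the Taylor polynomial of degree $s-1$ of a tame map $f$, at a center of norm $n^{o(1)}$. At distance at most $\eta\le1$ from the center, Taylor's theorem gives
$$\|f-\mathcal Tf\|\le n^{o(1)}\eta^s,\qquad\|\nabla(f-\mathcal Tf)\|\le n^{o(1)}\eta^{s-1}\quad(\text{the latter for }s\ge2).\tag{3}$$

### A.2 A Surrogate Network

We will run tokens with incorrect moments, so we need versions of the monomials and of division that are tame everywhere.

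Let $\bar B=B+1$, and take $g$ from Lemma 3.1 with $R=\bar B^2$. Fix a piecewise polynomial $C^s$ function $\mathrm{cl}:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and is locally constant outside $[-2,2]$. For $|\alpha|\le g$, put
$$\varphi_\alpha(q)=\mathrm{cl}(q/\bar B)^\alpha,\qquad c_\alpha=\frac{(\bar B^2/d)^{|\alpha|}}{\alpha!}.$$
The derivatives of $\varphi_\alpha$ of order at most $s$ are bounded by $g^{O(1)}2^g=n^{o(1)}$, and $\sum_\alpha c_\alpha\le e^{\bar B^2}=n^{o(1)}$. For $\|q\|,\|k\|\le\bar B$, the multinomial theorem gives
$$\sum_{|\alpha|\le g}c_\alpha\varphi_\alpha(q)\varphi_\alpha(k)=\exp_g(\langle q,k\rangle/d).\tag{4}$$

Let $t_0=e^{-B^2}/2$. Define $\iota(t)=1/t$ for $t\ge t_0$, and extend $\iota$ to the left by its degree-$s$ Taylor polynomial at $t_0$. It is tame because $1/t_0=n^{o(1)}$.

Write the numerator and denominator of attention as averages over $j$. The *surrogate network* uses the left side of Eq. (4) in place of the exponential, and $\iota$ in place of the reciprocal. Let $\widetilde{\mathcal L}$ be its loss.

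**Lemma A.2.** *On every valid input, $|\widetilde{\mathcal L}-\mathcal L|\le n^{-\omega(1)}$. If $s\ge2$, then also $\|\nabla\widetilde{\mathcal L}-\nabla\mathcal L\|\le n^{-\omega(1)}$.*

*Proof.* Call a quantity *matched* if it is bounded by $n^{o(1)}$ in the true network and changes by $n^{-\omega(1)}$ in the surrogate. When $s\ge2$, require the same of its derivative with respect to each weight. Averages of matched quantities are matched. By the chain rule, so are tame functions of them.

The tokens and weights are matched. Suppose the states entering a layer are matched. Then so are its queries, its keys and their inner products. The surrogate queries and keys thus have norm less than $\bar B$, so Eq. (4) applies. By Lemma 3.1 and $e^{\bar B^2}=n^{o(1)}$, the kernel values are matched. Hence so are the numerators and denominators.

Each true denominator is at least $2t_0$, so the true network may also be regarded as applying $\iota$. The rest of the layer is then the same tame map in both networks, and the outgoing states are matched. After $L$ layers, the loss is matched. ∎

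### A.3 Running One Token Alone

Let $m=(m_1,\dots,m_L,m_{L+1})$. For $\ell\le L$, the block $m_\ell$ holds a vector $m_{\ell,\alpha}\in\mathbb R^{1+d}$ for each $|\alpha|\le g$. The last block is a scalar. By Lemma 3.1, $m$ has $n^{o(1)}$ coordinates.

Given $m$ and $w$, start from $x^0=x_i^0$. For $\ell=1,\dots,L$, compute
$$(D,H)=\sum_\alpha c_\alpha\varphi_\alpha(Q_\ell x^{\ell-1})\,m_{\ell,\alpha}\in\mathbb R\times\mathbb R^d,$$
and obtain $x^\ell$ from Eq. (1) with attention output $\iota(D)H$. Define the blocks of $\Phi_i(m,w)$ by
$$(\Phi_i)_{\ell,\alpha}=\varphi_\alpha(K_\ell x^{\ell-1})\,(1,x^{\ell-1}),\qquad(\Phi_i)_{L+1}=\tfrac12\|x^L-e_i\|_2^2.$$
Let $\Phi=\frac1n\sum_i\Phi_i$.

Call a map *triangular* if its block $\ell$ depends only on $w$ and $m_1,\dots,m_{\ell-1}$. For each $w$, a triangular map has a unique fixed point, reached by $L+1$ iterations from zero.

**Lemma A.3.** *The maps $\Phi_i$ are triangular and tame in $(m,w)$. The fixed point $m^*$ of $\Phi$ has norm $n^{o(1)}$, and its last block is $\widetilde{\mathcal L}(w)$. If $s\ge2$, then $\nabla\widetilde{\mathcal L}(w)$ is the last row of*
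$$\sum_{j=0}^L(\partial_m\Phi)^j\,\partial_w\Phi,\qquad\text{evaluated at }(m^*,w).\tag{5}$$

*Proof.* The state $x^{\ell-1}$ uses only the blocks before $\ell$, and $\Phi_i$ is built from a constant number of tame maps. The bound on $m^*$ follows by iterating $\Phi$ from zero. By induction on $\ell$, the block $m_\ell^*$ holds the moments of layer $\ell$ of the surrogate, and the states computed from $m^*$ are the surrogate's states. Finally, differentiate $m^*=\Phi(m^*,w)$ and use $(\partial_m\Phi)^{L+1}=0$. ∎

## B Small Memory via Taylor Expansion and Sampling

### B.1 The Algorithm

Let $n^{\Omega(1)}\le S\le n$. In pass $p=1,\dots,P$, do the following.

1. Draw a fresh multiset $I_p$ of $S$ independent uniform indices, and store those tokens.
2. If $p\ge2$, let $\mathcal T_p$ denote Taylor expansion of degree $s-1$, jointly in the moments and the weights, at $(m^{(p-1)},w)$. Accumulate the coefficients of $\mathcal T_p\Phi=\frac1n\sum_i\mathcal T_p\Phi_i$. For $p=1$, set $\mathcal T_1=0$.
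3. After the pass, compute the fixed point $m^{(p)}$, at the given weights, of
$$\Psi_p:=\mathcal T_p\Phi+\frac1S\sum_{i\in I_p}(\Phi_i-\mathcal T_p\Phi_i).$$

Taylor expansion introduces no new dependence on a variable, so $\Psi_p$ is triangular.

For $\mathsf{Loss}$, output the last block of $m^{(P)}$. For $\mathsf{Grad}$, output the last row of Eq. (5), with $\Psi_P$ and $m^{(P)}$ in place of $\Phi$ and $m^*$.

### B.2 Error Analysis

We omit $w$ from the notation when it is fixed.

**Lemma B.1.** *Let $\Psi$ be triangular and $\Gamma$-Lipschitz within distance $1$ of $m^*$. Suppose $\|\Psi(m^*)-m^*\|\le\delta$ and $(1+\Gamma)^L\delta\le1$. Then the fixed point $m$ of $\Psi$ satisfies $\|m-m^*\|\le(1+\Gamma)^L\delta$.*

*Proof.* We show by induction that the first $\ell$ blocks have error at most $(1+\Gamma)^{\ell-1}\delta$. The first block of $\Psi$ is constant, which gives the case $\ell=1$. For the next block, let $m'$ agree with $m$ on the first $\ell$ blocks and with $m^*$ elsewhere. Then $m_{\ell+1}=\Psi(m')_{\ell+1}$. Its error is at most $\Gamma\|m'-m^*\|+\delta\le(1+\Gamma)^\ell\delta$. ∎

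**Lemma B.2.** *With probability at least $1-1/n$, the following hold for every $p\in[P]$.*

- **Part 1.** $\|m^{(p)}-m^*\|\le n^{o(1)}S^{-\kappa_p/2}$.
- **Part 2.** *If $s\ge2$, then $\|\nabla\Psi_p(m^{(p)})-\nabla\Phi(m^*)\|\le n^{o(1)}S^{-s^{p-1}/2}$, where $\nabla$ is taken in $(m,w)$.*

*The $n^{o(1)}$ factors do not depend on $S$.*

*Proof.* We use induction on $p$. Condition on the earlier samples, and let $R_i=\Phi_i-\mathcal T_p\Phi_i$. For every token,
$$\|R_i(m^*)\|\le n^{o(1)}S^{-s\kappa_{p-1}/2},\qquad\|\nabla R_i(m^*)\|\le n^{o(1)}S^{-(s-1)\kappa_{p-1}/2}.$$
Here and below, statements about derivatives are for $s\ge2$. For $p=1$, these bounds are just tameness. For $p\ge2$, they follow from Eq. (3) and Part 1 for $p-1$.

By definition,
$$\Psi_p-\Phi=\frac1S\sum_{i\in I_p}R_i-\frac1n\sum_{i=1}^nR_i.$$
Neither $m^*$ nor the maps $R_i$ depend on $I_p$. Apply Fact 3.2 with $t=\ln n$ to each of the $n^{o(1)}$ coordinates and first derivatives at $m^*$. Except with probability $n^{-\omega(1)}$, Eq. (2) gives
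$$\|\Psi_p(m^*)-m^*\|\le n^{o(1)}S^{-\kappa_p/2},\qquad\|\nabla\Psi_p(m^*)-\nabla\Phi(m^*)\|\le n^{o(1)}S^{-s^{p-1}/2}.$$

For $p\ge2$, the center of the expansion is within distance $1$ of $m^*$, so all Taylor coefficients are bounded by $n^{o(1)}$. Thus $\Psi_p$ is tame for every $p$, uniformly in the sample. Since $S\ge n^{\Omega(1)}$, Lemma B.1 applies and proves Part 1.

For Part 2, the map $\nabla\Psi_p$ is $n^{o(1)}$-Lipschitz near $m^*$. Moving from $m^*$ to $m^{(p)}$ therefore adds error $n^{o(1)}S^{-\kappa_p/2}$, and $\kappa_p\ge s^{p-1}$. ∎

### B.3 Putting It Together

**Theorem B.3 (Formal version of Theorem 1.5).** *Let $\sigma$ have order $s$. There is a $P$-pass algorithm for $\mathsf{Loss}$ with memory $n^{o(1)}\min\{n,\epsilon^{-2/\kappa_P}\}$. If $s\ge2$, there is one for $\mathsf{Grad}$ with memory $n^{o(1)}\min\{n,\epsilon^{-2/s^{P-1}}\}$. Both take time $n^{1+o(1)}$ and fail with probability at most $1/n$.*

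*Proof.* Put $\kappa=\kappa_P$ for $\mathsf{Loss}$ and $\kappa=s^{P-1}$ for $\mathsf{Grad}$.

**Error.** Eq. (5) is a polynomial of constant degree in matrices whose dimensions and entries are at most $n^{o(1)}$. By Lemmas A.2, A.3 and B.2, the output error is at most $\Gamma S^{-\kappa/2}+n^{-\omega(1)}$ for some $\Gamma=n^{o(1)}$. Choose $S=\lceil(2\Gamma/\epsilon)^{2/\kappa}\rceil$. If this exceeds $n$, store all tokens and use $\Phi$ itself.

**Resources.** A polynomial of degree $s-1$ in $n^{o(1)}$ variables has $n^{o(1)}$ coefficients. For one token, they are computed by the chain rule in time and space $n^{o(1)}$. Evaluating $\Psi_p$ or its derivatives takes time $Sn^{o(1)}$, and we need only a constant number of evaluations. So the memory is $Sn^{o(1)}$ and the time is $n^{1+o(1)}$.

**Precision.** Each computed quantity results from a constant number of stages. Each stage is an average, a tame map, or a chain-rule expression in derivatives of order at most $s-1$ of tame maps. All stages are $n^{o(1)}$-Lipschitz on the relevant cubes. Hence $O(\log n)$-bit arithmetic gives error $n^{-C}$ for any chosen constant $C>\kappa_P+\gamma$. Lemma B.2 uses only that the center is close to $m^*$ and independent of the fresh sample. Both properties hold for the rounded center. ∎

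## C One Attention Layer

The problem $\mathsf{AAttLGC}$ of [AS24] has inputs $A_1,A_2,A_3,E\in\mathbb R^{n\times d}$ and $X,Y\in\mathbb R^{d\times d}$, with $\|A_1X\|,\|A_2\|\le B$. We take the entries to be rationals with polynomially bounded numerators and common denominator. The matrices $X,Y$ are known in advance. Token $i$ consists of row $i$ of the other four matrices.

Let $u_i,k_i,v_i,e_i$ be the rows of $A_1,A_2,A_3Y,E$, written as column vectors, and let $q_i=X^\top u_i$. The task is to approximate the gradient of the unnormalized loss
$$\mathcal L_1(X)=\frac12\sum_i\|F(q_i)-e_i\|_2^2,\qquad F(q)=\frac{\sum_je^{\langle q,k_j\rangle/d}v_j}{\sum_je^{\langle q,k_j\rangle/d}}.$$
If $J$ is the Jacobian of $F$, then
$$\nabla\mathcal L_1(X)=\sum_iu_i\big(F(q_i)^\top J(q_i)-e_i^\top J(q_i)\big).\tag{6}$$

### C.1 Algorithms

**Theorem C.1.** *Let $d=O(\log n)$. The gradient can be computed deterministically to error $1/\mathrm{poly}(n)$ with memory $n^{o(1)}$, in two passes if $B=o(\sqrt{\log n})$ and in one pass if $B=o(1)$.*

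*Proof.* The two-pass algorithm is a rescheduling of [AS24]. Take $g$ from Lemma 3.1 with $R=(B+1)^2$. The first pass stores $\sum_jk_j^\alpha(1,v_j)$ for $|\alpha|\le g$. The denominator of $F(q_i)$ is at least $ne^{-B^2}$, so these sums determine $F(q_i)$ and $J(q_i)$ to error $n^{-\omega(1)}$. The second pass evaluates Eq. (6).

Now let $B=o(1)$ and $\|q\|\le B$. For complex $|t|\le B^{-2}$, each exponent $\langle tq,k_j\rangle/d$ has modulus at most $1$. So each exponential has real part at least $e^{-1}\cos1$. Hence $F(tq)$ and $J(tq)$ are holomorphic in $t$ and bounded by $\mathrm{poly}(n)$ on this disk.

By Cauchy's estimate, the degree-$g$ Taylor polynomials of $F^\top J$ and $J$ at zero have error at most $\mathrm{poly}(n)B^{2g}$ at $q$. So a degree $g=O(1+\log n/\log(1/B))=o(\log n)$ suffices.

Power series division recovers the coefficients of these polynomials from the sums $\sum_jk_j^\alpha(1,v_j)$ with $|\alpha|\le g+1$. After substituting the polynomials, Eq. (6) is a linear combination of the entries of $\sum_iq_i^\alpha u_i(1,e_i^\top)$ with $|\alpha|\le g$. One pass collects both families of sums. The computation involves $n^{o(1)}$ rationals of polylogarithmic length. ∎

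### C.2 Lower Bounds

Let $n$ be a power of two, and let $2\log_2n\le d=O(\log n)$. Both lower bounds hold for additive error $1$, and they share the following construction.

Take $1\le b\le\log_2n-2$. Put $c=n/2^{b+1}$ and $r=\lfloor(d-1)/(2b)\rfloor$, so that $r\ge d/(4b)$. For $z\in[-1,1]^{2b}$, let $[z;t]\in\mathbb R^d$ consist of $r$ copies of $Bz$, then zeros, and then a last coordinate $t$. Set $X=\mathrm{diag}(1,\dots,1,0)$ and $Y=I$.

A row $[z;1]$ of $A_1$ and a key $[z';t]$ have exponent $h\langle z,z'\rangle$, where
$$h=rB^2/d\in[B^2/(4b),B^2].$$
The derivative of this exponent with respect to $X_{dd}$ is $t/d$. Values and targets will be scalars, placed in the first coordinate.

Alice holds bits $\xi_z$ for $z\in\{\pm1\}^b$ and creates the first $n/2$ tokens. For each $z$, she makes $c$ tokens with $A_1$-row $[(z,\mathbf 1_b);1]$, key $0$, value $0$ and target $\xi_z$. Bob creates the other $n/2$ tokens. Their $A_1$-rows and targets are zero, so they add no terms to Eq. (6).

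**Theorem C.2.** *For every rational constant $B>0$, a one-pass algorithm needs memory $n^{B^2/(B^2+29)-o(1)}$. In particular, it needs $n^{1-o(1)}$ when $B=\omega(1)$.*

*Proof.* Let $b=\lfloor\frac{B^2}{B^2+29}\log_2n\rfloor$, and suppose Bob wants $\xi_y$. For $l\in\{0,\dots,b\}$, let $y'_l\in\{\pm1\}^b$ have exactly $l$ positive entries. In continuation $l$ of the stream, all of Bob's tokens have key $[(y,y_l');B]$ and value $1$.

Let $\phi(t)=1/(1+e^{-t})$. If $z$ has Hamming distance $j$ from $y$, then Alice's tokens for $z$ have attention output $\phi(2h(l-j))$. Define
$$n_j=\sum_{z:\,\mathrm{dist}(z,y)=j}\xi_z,\qquad H_{lj}=\phi'(2h(l-j)).$$
Up to a known term independent of $\xi$, the entry $\partial\mathcal L_1/\partial X_{dd}$ in continuation $l$ equals $-\frac{cB}d\sum_jH_{lj}n_j$.

We next bound the least eigenvalue of $H$. The logistic density $\phi'$ has Fourier transform $\pi t/\sinh(\pi t)\ge e^{-\pi|t|}$. For $x\in\mathbb R^{b+1}$,
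$$x^\top Hx=\frac1{2\pi}\int_{\mathbb R}\frac{\pi t}{\sinh\pi t}\Big|\sum_jx_je^{2\mathrm ihjt}\Big|^2dt\ \ge\ \frac{e^{-\pi^2/(2h)}}{2h}\|x\|_2^2.$$
The inequality restricts the integral to the period $|t|\le\pi/(2h)$ and uses Parseval's identity.

Estimates with error $1$ for all $b+1$ continuations therefore determine $n_0=\xi_y$ to within
$$\sqrt{b+1}\cdot\frac d{cB}\cdot2h\,e^{\pi^2/(2h)}\le\frac{O(d^2)\,2^b\,e^{2\pi^2b/B^2}}n=o(1),$$
since $2\pi^2/\ln2<29$.

Alice sends the states of $O(\log b)$ independent runs. Bob applies every continuation to each state and takes medians over the runs. By a union bound, all $b+1$ estimates are accurate with probability at least $2/3$. By the Index bound in Fact 3.3, the memory is $\Omega(2^b/\log b)$.

The last claim follows because an instance that is valid for one bound $B$ is valid for every larger bound. ∎

**Theorem C.3.** *Let $B$ be an integer with $B^2\ge\lambda\log_2n$ for a constant $\lambda>0$. For every constant $0<\beta<1/(1+\log_2\coth(\lambda/4))$, the product of the number of passes and the memory is $\Omega(n^\beta)$. In particular, this product is at least $n^{1-o(1)}$ when $B=\omega(\sqrt{\log n})$.*

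*Proof.* We may assume $B=O(\sqrt{\log n})$. Let $b=\lfloor\beta\log_2n\rfloor$, so that $h\ge\lambda/4$. Define
$$T=\left(\frac1{2\cosh h}\begin{pmatrix}e^h&e^{-h}\\e^{-h}&e^h\end{pmatrix}\right)^{\otimes b}.$$
The inverse of each factor has absolute row sums $\coth h$. So if Bob holds bits $\xi'$, the vector $v=(\tanh h)^bT^{-1}\xi'$ has entries in $[-1,1]$. For each $y\in\{\pm1\}^b$ and $\zeta\in\{\pm1\}$, he creates $c/2$ tokens with key $[(y,0);\zeta]$ and value $\zeta v_y$.

Consider one of Alice's tokens for $z$. Its attention denominator is $\frac n2(1+\cosh^bh)$. Its numerator is zero, and the derivative of the numerator in $X_{dd}$ is $\frac n{2d}(\cosh^bh)(Tv)_z$. Therefore
$$\frac{\partial\mathcal L_1}{\partial X_{dd}}=-\frac cd\cdot\frac{\cosh^bh}{1+\cosh^bh}\cdot(\tanh h)^b\,\langle\xi,\xi'\rangle.$$
Rounding $v$ to multiples of $n^{-2}$ changes this by at most $1/n$. The coefficient of $\langle\xi,\xi'\rangle$ has magnitude at least $\frac n{4d}(2\coth(\lambda/4))^{-b}$, which tends to infinity by the choice of $\beta$.

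An estimate with error $1$ thus decides Disjointness on $2^b$ bits. Simulating a pass takes two messages, each consisting of one memory state, so Fact 3.3 gives the bound. The last claim follows by letting $\lambda$ be an arbitrarily large constant. ∎

## References

- [AA22] A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC 2022.
- [ACSS20] J. Alman, T. Chu, A. Schild and Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS 2020.
- [AG24] J. Alman and Y. Guan. Finer-grained hardness of kernel density estimation. CCC 2024.
- [Agg26] D. Aggarwal. Unpredictability in fine-grained complexity: the linear and quasilinear witness hypotheses. arXiv:2612.19657.
- [AS23] J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
- [AS24] J. Alman and Z. Song. The fine-grained complexity of gradient computation for training large language models. arXiv, February 2024.
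- [BDH17] R. Bardenet, A. Doucet and C. Holmes. On Markov chain Monte Carlo methods for tall data. JMLR, 2017.
- [CFI+26] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.
- [GHS+25] S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
- [GM09] S. Guha and A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. SIAM J. Comput., 2009.
- [HO25] T. Haris and K. Onak. Compression barriers for autoregressive transformers. COLT 2025.
- [JLY19] M. I. Jordan, J. D. Lee and Y. Yang. Communication-efficient distributed statistical inference. JASA, 2019.
- [JZ13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.
- [KNR99] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.
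- [KS92] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
- [LAK26] E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.
- [LLS+24] X. Li et al. On fine-grained I/O complexity of attention backward passes. arXiv:2410.09397.
- [LSS+24] Y. Liang, Z. Sha, Z. Shi, Z. Song and Y. Zhou. Multi-layer transformers gradient can be approximated in almost linear time. arXiv:2408.13233.
- [LWW20] Y. Li, R. Wang and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. SODA 2020.
- [MP80] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. Theoretical Computer Science, 1980.
- [NW93] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
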